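# Small Oracle Errors Are Amplified If They Depend on the Sample (And Noise Helps)

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic convex optimization, a first-order oracle with error $\delta$ adds only $O(\delta)$ to the excess risk of SGD, provided that it answers about each example without seeing the others. We ask what can be learned when the oracle has seen the whole sample. With $n$ examples in dimension $d$, we show that the optimal excess risk is, up to logarithmic factors,
$$\frac1{\sqrt n}+\delta+\min\Big\{\delta^{1/3},\ \delta^{3/5}\big(\tfrac dn\big)^{2/5}\Big\}.$$
The lower bound holds for every learner, with no limit on queries or computation. It implies that in high dimension no regularizer, convex or not, guarantees excess risk $o(\Delta^{1/3})$ from optimization error $\Delta$. The upper bound alternates regularized gradient descent with Gaussian noise. In dimension proportional to $n$ it reduces the cost of the errors from $\delta^{1/3}$, which $\ell_2$ regularization cannot avoid, to about $\delta^{3/5}$. We also show that for every $\delta>0$, in high dimension, all learners need $\Omega(1/\varepsilon^4)$ queries, even with access to individual examples.

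## 1 Introduction

Stochastic gradient descent (SGD) learns any Lipschitz convex problem to accuracy $\varepsilon$ in $O(1/\varepsilon^2)$ steps. Amir, Koren and Livni [2] proved that full-batch gradient descent (GD) needs $\Omega(1/\varepsilon^4)$ steps, with or without $\ell_2$ regularization. This matches an upper bound of Bassily et al. [3].

While explaining their construction, they observe that SGD would also fail if its oracle could inspect the sample before choosing a subgradient [2, Section 4]. They exclude such oracles, as does the later lower bound for general full-batch methods [1]. Livni [14] uses them as an intermediate step in analyzing GD.

We ask whether *some other learner* can cope with an oracle that has seen the sample. For exact oracles there is an easy remedy. Convex functions are differentiable almost everywhere, so a tiny random perturbation of each query leaves the oracle no choice.

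The question has content once the oracle is allowed an error $\delta>0$, and this is also where dependence on the sample is natural. Examples may be compressed with a codebook fitted to the training set, or subgradients may come from an inner solver that shares a cache across examples. For optimization the origin of the errors is irrelevant, since they simply add $\delta$ to the guarantee (see, e.g., [10]). The same holds for learning under uniform convergence. In stochastic convex optimization (SCO), however, uniform convergence fails [11, 17].

**Our contributions.** We determine the optimal excess risk for all $n$, $d$ and $\delta$, up to a polylogarithmic factor. Apart from the statistical term $1/\sqrt n$, earlier work gives two upper bounds. Regularized empirical risk minimization achieves $O(\delta^{1/3})$ [17], and its unregularized form achieves $\tilde O(\delta+d/n)$ [9]. We know of no earlier lower bound for general learners beyond the immediate $\Omega(\delta)$.

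We show that the cube root is optimal when $d\ge n\delta^{-2/3}$. When $n\delta\ll d\ll n\delta^{-2/3}$, both earlier upper bounds are loose, and the correct term is $\delta^{3/5}(d/n)^{2/5}$.

We then return to the two conclusions of [2]. Their lower bound for approximate $\ell_2$-regularized minimizers extends to every regularizer. The advantage of SGD in the number of steps, on the other hand, disappears in high dimension for every $\delta>0$.

Our lower bound differs from those of [7, 11, 14], which concern empirical risk minimizers or GD on problems that SGD solves. It also separates adaptive from oblivious corruption of a sample. Such a separation is known for mean testing [8]. Blanc and Valiant [4] give a general reduction between the two kinds of corruption, with an overhead that grows with the number of possible corruptions. Robust SCO has also been studied when a fraction of the examples is replaced arbitrarily [13]. In our setting every example is nearly correct.

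**Our techniques.** The lower bound starts from the loss of Feldman [11]. It has directions that no training example penalizes but that fresh examples do. We add a hidden set of useful directions, each worth about $\delta$. The oracle adds one harmful direction to this set, and an exact symmetry prevents the learner from identifying it.

The algorithm adapts the localization scheme that Feldman, Koren and Talwar [12] designed for differential privacy. Here the noise limits what the oracle can transmit about examples that have not yet been used. The analysis combines per-example information bounds, as in [6, 18], with the centering of the loss used in [9]. The main new step is an inequality showing that the oracle's effect is at most the *product* of the distance by which it moves an iterate and the information it transmits per example.

## 2 Problem Setup and Background

Let $\mathcal W$ be the Euclidean unit ball in $\mathbb R^d$, and let $\Pi$ be the projection onto it. A problem consists of a distribution $D$ on a finite set $\mathcal Z$ and a loss $f(w;z)$ that is convex and $1$-Lipschitz in $w\in\mathbb R^d$. None of our bounds depends on $|\mathcal Z|$. For a sample $S=(z_1,\dots,z_n)\sim D^n$, write
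$$F(w)=\mathbb E_{z\sim D}f(w;z),\qquad F_S(w)=\frac1n\sum_{i=1}^nf(w;z_i).$$
Let $w^\star$ minimize $F$ on $\mathcal W$. The *excess risk* of $w$ is $L(w)=F(w)-F(w^\star)$. Throughout, $\delta\in(0,1]$, and $c,C$ denote positive universal constants.

**Sample-dependent oracles.** The learner accesses the problem through queries $(w,i)\in\mathcal W\times[n]$. A *$\delta$-oracle* returns a number within $\delta$ of $f(w;z_i)$ and a vector $g$ with $\|g\|\le1$ such that
$$f(u;z_i)\ge f(w;z_i)+\langle g,u-w\rangle-\delta\qquad\text{for all }u\in\mathcal W.\tag{1}$$
The answer may be any randomized function of the problem, the sample and the queries made so far. The learner may use private randomness.

If answers about $z_i$ do not depend on the other examples, the usual analysis of one-pass SGD applies. With a budget of $T$ queries it gives expected excess risk
$$O\big(1/\sqrt n+\delta+1/\sqrt T\big).\tag{2}$$

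**Perturbed samples.** Our main lower bound uses a weaker adversary. A *$\delta$-perturbation* is a randomized map from $S$ to $\tilde S=(\tilde z_1,\dots,\tilde z_n)$ such that
$$\sup_{w\in\mathcal W}|f(w;\tilde z_i)-f(w;z_i)|\le\delta/2\qquad\text{for every }i.$$
Exact values and subgradients of $f(\cdot;\tilde z_i)$ form a $\delta$-oracle. Hence a lower bound for learners that are given $f$ and $\tilde S$ applies to any number of queries.

**Regularization.** Let $u$ minimize $F_S(w)+\frac\lambda2\|w\|^2$ on $\mathcal W$. Stability gives [5, 17]
$$\mathbb E L(u)\le\frac\lambda2+\frac4{\lambda n}.\tag{3}$$
A *$\Delta$-minimizer* of an objective is a point whose value is within $\Delta$ of the infimum. By strong convexity, every $\Delta$-minimizer of the regularized objective lies within $\sqrt{2\Delta/\lambda}$ of $u$. After tuning $\lambda$, its expected excess risk is $O(\Delta^{1/3}+1/\sqrt n)$.

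## 3 Main Results

### 3.1 The Optimal Excess Risk

Define
$$R=R(n,d,\delta)=\frac1{\sqrt n}+\delta+\min\Big\{\delta^{1/3},\ \delta^{3/5}\big(\tfrac dn\big)^{2/5}\Big\}.$$
The next two theorems are proved in Sections 6.1 and 6.2.

**Theorem 3.1.** *Fix $n,d\ge1$ and $\delta$. For every learner that receives $f$ and $\tilde S$, there are a problem in $\mathbb R^d$ and a $\delta$-perturbation for which its output $\hat w\in\mathcal W$ satisfies*
$$\mathbb E L(\hat w)\ge cR.$$

**Theorem 3.2.** *Fix $n,d\ge1$ and $\delta$. There is a learner making $\mathrm{poly}(n,1/\delta)$ queries such that, for every problem in $\mathbb R^d$ and every $\delta$-oracle,*
$$\mathbb E L(\hat w)\le CR\log^3(e+1/R).$$

The sample complexity therefore has a threshold at $\varepsilon\asymp\delta^{1/3}$. Above it, $O(1/\varepsilon^2)$ examples suffice in every dimension. For $\delta\,\mathrm{polylog}(1/\delta)\le\varepsilon\le c\delta^{1/3}$, the sample complexity is
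$$\tilde\Theta\Big(\frac1{\varepsilon^2}+\frac{d\,\delta^{3/2}}{\varepsilon^{5/2}}\Big).$$

### 3.2 The Number of Queries

In high dimension we can also account for the query budget, and the bounds match up to constants. The proof is in Section 6.3.

**Theorem 3.3.** *Fix $n,T\ge1$ and $\delta$. In every dimension, some learner making at most $T$ queries to a $\delta$-oracle has expected excess risk*
$$O\big(1/\sqrt n+\delta^{1/3}+T^{-1/4}\big).$$
*If $d\ge C(n+\log T)(\delta^{-2}+\sqrt T)$, no learner making at most $T$ queries improves on this by more than a constant factor in the worst case.*

Compared with (2), the number of steps rises from $1/\varepsilon^2$ to the full-batch value $1/\varepsilon^4$, however small $\delta$ is.

### 3.3 Regularization

Theorem 3.2 of [2] gives the lower bound $\Omega(\min\{\sqrt{\Delta/\lambda}+\lambda,1\})$ for approximate $\ell_2$-regularized minimizers, in dimension exponential in $n$. The resulting cube root cannot be avoided by changing the regularizer.

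**Corollary 3.4.** *Let $\Delta\in(0,1]$ and $d\ge n\Delta^{-2/3}$. Let $\Phi:\mathcal W\to\mathbb R\cup\{+\infty\}$ have finite infimum. It may depend on $n,d,\Delta$ and $f$, but not on $D$ or $S$. There are a problem and a randomized choice of $\Delta$-minimizer $w_S$ of $F_S+\Phi$ such that $\mathbb E L(w_S)\ge c\Delta^{1/3}$.*

*Proof.* Apply Theorem 3.1 with $\delta=\Delta/2$ to a learner that returns a $(\Delta/2)$-minimizer of $F_{\tilde S}+\Phi$. Since $|F_{\tilde S}-F_S|\le\Delta/4$, its output is a $\Delta$-minimizer of $F_S+\Phi$. ∎

For $\ell_2$ regularization, the cube root appears already in linear dimension, where Theorem 3.2 gives $\tilde O(\delta^{3/5}+1/\sqrt n)$. The proof is in Appendix B.

**Proposition 3.5.** *Let $d\ge12n$. For every $\lambda>0$ there are a problem and a $\delta$-perturbation such that the minimizer of $F_{\tilde S}(w)+\frac\lambda2\|w\|^2$ on $\mathcal W$ has expected excess risk at least $c\delta^{1/3}$.*

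## 4 Constructions and Proof Overview

We first explain informally why both bounds lead to the same exponents.

**Hiding one bad direction.** Take many nearly orthogonal directions, and let each example penalize each direction with probability $p$. Among $e^{O(np)}$ directions, one is likely to escape all $n$ examples. We call it *bad*.

Now exempt a hidden set of $h$ directions from the penalty, and reward progress along them. A unit vector can advance about $1/\sqrt h$ along each. We set the total reward to $\varepsilon\approx p/\sqrt h$, which is also the expected penalty for advancing that far along a bad direction.

Each useful direction is then worth $\varepsilon/h$. If $h\approx\varepsilon/\delta$, the oracle can afford to present a bad direction as a useful one. The learner must either give up the reward or pay the penalty. Controlling the overlaps between directions requires dimension
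$$d\approx h\cdot np\approx n\varepsilon^{5/2}/\delta^{3/2}.$$

**Limiting what the oracle can transmit.** With regularization $\lambda\approx\varepsilon$, the oracle can move a solution by $\rho\approx\sqrt{\delta/\varepsilon}$. Charging the whole distance to the risk gives the cube root.

Instead, we add Gaussian noise of constant norm and solve again, on new examples, around the noisy point. The displacement then carries $O(d\rho^2)$ nats about the unused data, or $O(d\rho^2/n)$ nats per example. We show that it costs about $\rho\cdot d\rho^2/n$. This equals $\varepsilon$ at the same dimension as above.

Each new solve introduces its own displacement. We therefore repeat at geometrically decreasing scales until the last displacement is negligible.

### 4.1 The Construction

Fix an integer $h\ge1$ and $p\in(0,\frac12]$. Set
$$\theta=\frac1{2\sqrt h},\qquad M=h+\lceil4e^{2np}\rceil .$$
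Given unit vectors $g_1,\dots,g_M\in\mathbb R^d$, let
$$B=\{x:|\langle x,g_i\rangle|\le2\theta\text{ for all }i\in[M]\}.$$
For $H\subseteq[M]$, define
$$\psi_H(x)=-\frac ph\sum_{i\in H}\langle x,g_i\rangle,\qquad \varphi_H(w)=\inf_{x\in B}\{\psi_H(x)+\|w-x\|\}.$$
An example is a pair $(H,A)$ of subsets of $[M]$. Its loss is
$$f(w;(H,A))=\frac12\varphi_H(w)+\frac12\max_{i\in A}\Big(\langle w,g_i\rangle-\frac\theta{10}\Big)_+,\tag{4}$$
where an empty maximum is zero. As an infimal convolution of a convex function with the norm, $\varphi_H$ is convex and $1$-Lipschitz. Hence so is $f$.

For $|H|=h$, the distribution $D_H$ keeps $H$ fixed and includes each $i\notin H$ in $A$ independently with probability $p$. Given a sample $(H,A_1),\dots,(H,A_n)$, an index is *bad* if it lies outside $H\cup A_1\cup\dots\cup A_n$.

The perturbation chooses a bad index $b$ uniformly at random and replaces $H$ by $\tilde H=H\cup\{b\}$ in every example. If no index is bad, it changes nothing.

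**Lemma 4.1.** *Suppose that $p\le\delta h^{3/2}$ and $d\ge200h(5+\ln h+2np)$. Then the map above is a $\delta$-perturbation. For every learner there are $g_1,\dots,g_M$ and $H$ such that, under $D_H$,*
$$\mathbb E L(\hat w)\ge\frac p{6\sqrt h}.$$

### 4.2 The Algorithm

The parameters are $\lambda>0$ and a number of phases $J\le n/2$. Set
$$m=\lfloor n/(2J)\rfloor,\qquad r_j=2^{1-j},\qquad\lambda_j=\lambda/r_j^2 .$$
Draw a private uniform permutation $\sigma$ of $[n]$. Write $y_t=z_{\sigma(t)}$ and $S_j=(y_{(j-1)m+1},\dots,y_{jm})$. Starting from $x_1=0$, do the following for $j=1,\dots,J$.

1. Querying only examples in $S_j$, find a $2\delta$-minimizer $w_j\in\mathcal W$ of
$$G_j(w)=F_{S_j}(w)+\frac{\lambda_j}2\|w-x_j\|^2.$$
2. Draw a fresh $\xi_{j+1}\sim N(0,I/d)$ and set $x_{j+1}=\Pi(w_j+r_{j+1}\xi_{j+1})$.

The output is $w_J$.

Step 1 can be carried out by GD. The averaged oracle answers, plus $\lambda_j(w-x_j)$, satisfy (1) for $G_j$ and have norm at most $1+2\lambda_j$. The standard regret bound then shows that the average of $N$ projected GD iterates has error at most $\delta+2(1+2\lambda_j)/\sqrt N$.

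## 5 Discussion

**Accuracy and independence.** An error bound alone does not determine how useful an oracle is for learning. At the same accuracy $\delta$, an oracle that is blind to the sample costs $\delta$, while one that has seen it can cost $\delta^{1/3}$. The harmful error is simple: in (4), the same function is added to every training loss. These are worst-case statements, and we do not claim that common preprocessing methods attain them.

**Is private randomness necessary?** Theorem 3.2 requires that the oracle cannot predict the noise or the order of the examples. We do not know the optimal rate of deterministic learners when $n\delta\ll d\ll n\delta^{-2/3}$.

**Remaining gaps.** Our upper and lower bounds differ by a polylogarithmic factor when $d\ll n\delta^{-2/3}$. We have also determined the optimal number of queries only in the dimensions covered by Theorem 3.3.

## 6 Proofs

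### 6.1 Proof of Theorem 3.1

It suffices to prove a lower bound for each of the three terms of $R$.

The bound $\Omega(1/\sqrt n)$ is classical and holds for unperturbed linear losses in dimension one [15]. For the term $\delta$, take $f(w;z)=z\delta w(1)/2$ with $z\in\{-1,0,1\}$. Let $D$ be a point mass at a uniformly random sign, and perturb every example to $0$. Every learner then has average excess risk $\delta/2$.

Let $\varepsilon=\min\{\delta^{1/3},\delta^{3/5}(d/n)^{2/5}\}$. We may assume $\varepsilon\ge\max\{20\delta,40/n\}$, since otherwise the first two terms dominate. Choose
$$h=\lfloor\varepsilon/(20\delta)\rfloor,\qquad p=\delta h^{3/2}.$$
Then $\delta h\ge\varepsilon/40$. Since $\varepsilon\le\delta^{1/3}$, we have $p\le20^{-3/2}\le\frac12$.

Moreover, $np=n(\delta h)\sqrt h\ge\sqrt h$, so $5+\ln h\le5\sqrt h\le5np$. Therefore
$$200h(5+\ln h+2np)\le1400\,n\delta h^{5/2}\le\frac{1400}{20^{5/2}}\cdot\frac{n\varepsilon^{5/2}}{\delta^{3/2}}\le d.$$
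Lemma 4.1 gives expected excess risk at least $\delta h/6\ge\varepsilon/240$. ∎

**Proof of Lemma 4.1.** On $B$ we have $|\psi_{\tilde H}-\psi_H|\le2p\theta/h$. The same bound thus holds for $|\varphi_{\tilde H}-\varphi_H|$ everywhere. Each loss changes by at most $p\theta/h=p/(2h^{3/2})\le\delta/2$, which proves the first assertion.

For $|H|=h$, the function $\psi_H$ is $1$-Lipschitz and is at least $-2p\theta$ on $B$. Consequently,
$$\varphi_H\ge\max\{\psi_H,-2p\theta\}\ \text{ on }\mathbb R^d,\qquad\varphi_H=\psi_H\ \text{ on }B.\tag{5}$$

Draw the $g_i$ independently and uniformly from $\{\pm1/\sqrt d\}^d$, and reveal them to the learner. Independently, draw $H$ uniformly among the sets of size $h$. We bound the excess risk averaged over these choices.

*The optimal risk.* Consider the event
$$\Big|\sum_{j\in H\setminus\{i\}}\langle g_i,g_j\rangle\Big|\le\frac1{10}\qquad\text{for all }i\in[M].\tag{6}$$
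Given $H$ and $g_i$, the sum consists of at most $hd$ independent signs of magnitude $1/d$. By Hoeffding's inequality, (6) fails with probability at most $2Me^{-d/(200h)}$. Since $M\le6he^{2np}$, this is at most $12e^{-5}<0.1$.

On (6), the point $w^\circ=\theta\sum_{j\in H}g_j$ satisfies
$$\langle w^\circ,g_i\rangle\in[0.9\theta,1.1\theta]\ \text{ for }i\in H,\qquad|\langle w^\circ,g_i\rangle|\le\theta/10\ \text{ for }i\notin H.$$
Thus $w^\circ\in B$ and $\|w^\circ\|^2\le1.1\theta^2h\le1$. The second term of (4) vanishes at $w^\circ$, so $2F(w^\circ)\le-0.9p\theta$. Outside (6) we still have $F(0)=0$. It follows that
$$2\,\mathbb E F(w^\star)\le-0.81\,p\theta.\tag{7}$$

*The learner's risk.* Each index outside $H$ is bad independently with probability $(1-p)^n\ge e^{-2np}$. The probability that none is bad is therefore at most $e^{-4}$. In that case we use $2F(\hat w)\ge-2p\theta$, which follows from (5).

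Otherwise, fix the vectors $g_i$. The probability of a feasible tuple $(H,A_1,\dots,A_n,b)$ is
$$\binom Mh^{-1}\cdot\prod_{t=1}^np^{|A_t|}(1-p)^{M-h-|A_t|}\cdot\frac1{M-h-|\bigcup_tA_t|}.$$
For given $\tilde H$ and $A_1,\dots,A_n$, every choice of $b\in\tilde H$ is feasible and has this same probability. Hence, conditionally on the learner's input and output, $b$ is uniform in $\tilde H$.

Write $a_i=\langle\hat w,g_i\rangle$. A fresh set $A$ contains $b$ with probability $p$, so by (5),
$$2F(\hat w)\ge-\frac ph\sum_{i\in\tilde H\setminus\{b\}}a_i+p\Big(a_b-\frac\theta{10}\Big).$$
When we average over $b\in\tilde H$, the terms involving the $a_i$ cancel, leaving $-p\theta/10$. Altogether,
$$2\,\mathbb E F(\hat w)\ge-(0.1+2e^{-4})p\theta\ge-0.14\,p\theta.$$
Together with (7), this gives $\mathbb E L(\hat w)\ge p\theta/3=p/(6\sqrt h)$. Some choice of the vectors and of $H$ attains at least this average. ∎

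### 6.2 Proof of Theorem 3.2

If the minimum in $R$ equals $\delta^{1/3}$, use the upper bound of Theorem 3.3 with $T=n^2$. If $R>1/4$, any output suffices. We may therefore assume
$$\varepsilon:=R=\frac1{\sqrt n}+\delta+\delta^{3/5}(d/n)^{2/5}\le\frac14.$$
Run the algorithm of Section 4.2 with
$$J=\lceil\log_2(1/\varepsilon)\rceil,\qquad\lambda=16J^2\varepsilon.$$
Here $J\ge2$ and $n\ge\varepsilon^{-2}\ge2J$, so $m\ge n/(4J)$. All $\lambda_j$ are at most polynomial in $1/\delta$, which gives the stated number of queries.

Set $\rho=2\sqrt{\delta/\lambda}=\sqrt{\delta/\varepsilon}/(2J)$. Our choices give
$$\rho\le\frac12,\qquad\frac1{\lambda m}\le\varepsilon,\qquad\frac2{\sqrt m}\le\lambda,\qquad\frac{J^3\rho^3d}n\le\frac\varepsilon8.\tag{8}$$

**Centering the loss.** We follow [9]. By optimality of $w^\star$ and the sum rule for subdifferentials, there are $g_z\in\partial f(w^\star;z)$ whose mean $\bar g$ satisfies $\langle\bar g,w-w^\star\rangle\ge0$ on $\mathcal W$. Define
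$$\ell(w;z)=f(w;z)-f(w^\star;z)-\langle g_z-\bar g,\,w-w^\star\rangle.$$
On $\mathcal W$, this function is nonnegative and $3$-Lipschitz, and $\mathbb E_z\ell(w;z)=L(w)$. It is used only in the analysis.

The next lemma is the product bound described in Section 4. We write $I(\cdot\,;\cdot)$ for mutual information in nats.

**Lemma 6.1.** *Let $z\sim D$ and $u,u'\in\mathcal W$ be jointly distributed. Suppose that $I(u;z)\le\iota$, that $u'$ is independent of $z$, and that $\|u-u'\|\le r$ almost surely, where $r>0$. Then for every $\alpha\in(0,1]$,*
$$\mathbb E\ell(u;z)\le(1+2\alpha)\,\mathbb E L(u)+\frac{24r\iota}{\alpha^2}.$$
*The same inequality holds with $\mathbb E\ell(u;z)$ and $\mathbb E L(u)$ interchanged.*

*Proof.* Let $z'\sim D$ be independent of everything else. Define
$$P(s)=\Pr[\ell(u;z)>s],\qquad Q(s)=\Pr[\ell(u;z')>s].$$
Their integrals over $[0,\infty)$ are $\mathbb E\ell(u;z)$ and $\mathbb E L(u)$, respectively.

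Squared Hellinger distance is at most KL divergence, so $(\sqrt{P(s)}-\sqrt{Q(s)})^2\le\iota$. Hence
$$P(s)\le(1+\alpha)Q(s)+(1+1/\alpha)\iota.\tag{9}$$
The variables $\ell(u';z)$ and $\ell(u';z')$ have the same law, and replacing $u'$ by $u$ changes each by at most $3r$. With $\kappa=6r$, this gives
$$P(s+\kappa)\le Q(s).\tag{10}$$

Use (9) below $s_0=\kappa(1+1/\alpha)$ and (10) above it:
$$\begin{aligned}\int_0^\infty P&\le(1+\alpha)\int_0^{s_0}Q+s_0(1+1/\alpha)\iota+\int_{s_0-\kappa}^\infty Q\\&\le(1+\alpha)\int_0^\infty Q+\kappa\,Q(\kappa/\alpha)+\frac{4\kappa\iota}{\alpha^2}.\end{aligned}$$
Markov's inequality gives $\kappa Q(\kappa/\alpha)\le\alpha\int_0^\infty Q$, which proves the first claim. Both (9) and (10) also hold with $P$ and $Q$ interchanged, which proves the second. ∎

**An ideal run.** Let $u_j$ be the exact minimizer of $G_j$ on $\mathcal W$, and set $u_0=w^\star$. Strong convexity gives
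$$\|w_j-u_j\|\le\sqrt{4\delta/\lambda_j}=\rho r_j.\tag{11}$$
Define $x'_j$ and $u'_j$ by running the algorithm with the same sample, permutation and noise, but with exact minimization in step 1. The minimizer is a nonexpansive function of the center, and $\Pi$ is nonexpansive. So (11) yields
$$\|u_j-u'_j\|\le\|x_j-x'_j\|\le\sum_{i<j}\rho r_i\le2\rho.\tag{12}$$

Fix a phase $j$. Let $k=jm$, so that $y_k$ is the last example of $S_j$, and put
$$V=(x_1,\dots,x_j,\ y_1,\dots,y_{k-1}).$$

**Claim 6.2.** *The joint law of $(x_1,\dots,x_j,y_1,\dots,y_n)$ is invariant under permutations of the $y_t$ with $t>(j-1)m$. Moreover, $I(V;y_k)\le4Jd\rho^2/n$.*

*Proof.* Condition on $S$, the noise, the oracle's randomness and the first $(j-1)m$ values of $\sigma$. This determines $x_1,\dots,x_j$ and leaves the order of the remaining indices uniform. The invariance follows.

The sequence $y=(y_1,\dots,y_n)$ has law $D^n$. We compare the laws of $(y,x_1,\dots,x_j)$ and $(y,x'_1,\dots,x'_j)$. Given $y$ and the first $i$ centers, the point $u_i$ is determined. Before projection, the ideal transition is $N(u_i,r_{i+1}^2I/d)$. The actual transition is a mixture of Gaussians with the same covariance, whose means lie within $\rho r_i$ of $u_i$.

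By convexity and data processing, the KL divergence of the actual transition from the ideal one is at most
$$\frac{d\rho^2r_i^2}{2r_{i+1}^2}=2d\rho^2.$$
By the chain rule, the divergence between the two joint laws is at most $2Jd\rho^2$.

In the ideal run, the counterpart of $V$ is independent of $(y_k,\dots,y_n)$. Mutual information is at most the divergence from any product law, so
$$I(V;y_k,\dots,y_n)\le2Jd\rho^2.$$
Since the $y_t$ are independent, the left side is at least $\sum_{t=k}^nI(V;y_t)$. These terms are equal by the invariance, and there are at least $n/2$ of them. ∎

**Claim 6.3.** $\mathbb E\ell(u_j;y_k)\le\mathbb E\ell(u_{j-1};y_k)+2\lambda$.

*Proof.* Since $G_j(u_j)\le G_j(u_{j-1})$,
$$F_{S_j}(u_j)-F_{S_j}(u_{j-1})\le\frac{\lambda_j}2\|u_{j-1}-x_j\|^2.$$
For $j\ge2$, (11) and the independence of $\xi_j$ give
$$\mathbb E\|u_{j-1}-x_j\|^2\le\rho^2r_{j-1}^2+r_j^2\le2r_j^2.$$
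The bound $2r_j^2$ also holds for $j=1$. So the expected difference of the empirical risks is at most $\lambda$.

Replacing $f$ by $\ell$ changes this difference by at most $2\|\frac1m\sum_{z\in S_j}(g_z-\bar g)\|$. The expectation of that quantity is at most $2/\sqrt m\le\lambda$.

Finally, neither $u_j$ nor $u_{j-1}$ depends on the order of $S_j$. By Claim 6.2, the expected average of $\ell$ over $S_j$ at either point equals its expectation on $y_k$. ∎

**One phase.** Let $u_j^-$ minimize $G_j-\frac1mf(\cdot;y_k)$ on $\mathcal W$. Adding the strong convexity inequalities for the two objectives gives $\lambda_j\|u_j-u_j^-\|^2\le\|u_j-u_j^-\|/m$. Thus, by (8),
$$\|u_j-u_j^-\|\le\frac1{\lambda_jm}\le\varepsilon.\tag{13}$$

Both $u_j^-$ and $u_{j-1}$ are functions of $V$. By (12) and nonexpansiveness, each lies within $2\rho$ of its counterpart in the ideal run. Those counterparts are independent of $y_k$.

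Lemma 6.1 therefore applies to both points, with $z=y_k$, $r=2\rho$, $\iota=4Jd\rho^2/n$ and $\alpha=1/J$. By (8), its additive term is $192J^3\rho^3d/n\le24\varepsilon$. Writing $\beta=1+2/J\le2$, we obtain
$$\begin{aligned}\mathbb E L(u_j)&\le\beta\,\mathbb E\ell(u_j^-;y_k)+25\varepsilon&&\text{((13) and Lemma 6.1)}\\&\le\beta\big(\mathbb E\ell(u_{j-1};y_k)+2\lambda+3\varepsilon\big)+25\varepsilon&&\text{((13) and Claim 6.3)}\\&\le\beta^2\,\mathbb E L(u_{j-1})+4\lambda+79\varepsilon&&\text{(Lemma 6.1)}\\&\le\beta^2\,\mathbb E L(u_{j-1})+6\lambda&&(\lambda\ge64\varepsilon).\end{aligned}$$

Since $L(u_0)=0$ and $\beta^{2J}\le e^4$, it follows that $\mathbb E L(u_J)\le6e^4J\lambda$. By (11), $\|w_J-u_J\|\le2^{-J}\le\varepsilon$. Hence $\mathbb E L(w_J)=O(J^3\varepsilon)$. ∎

### 6.3 Proof of Theorem 3.3

The upper bound is standard and is proved in Appendix A. Theorem 3.1 supplies the lower bound $\Omega(1/\sqrt n+\delta^{1/3})$, so it remains to prove $\Omega(T^{-1/4})$. We use the idea of [1] that each gradient ties a weak signal to a new bad direction.

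Set $\gamma=T^{-1/4}/2$, $\tau=\min\{\delta,\gamma\}/20$ and $M=2^{n+3}$. Draw $v$ and $e_{j,t}$, for $j\in[M]$ and $t\in[T]$, independently from $N(0,I/d)$. Put $\bar e_j=T^{-1/2}\sum_te_{j,t}$. An example is a uniformly random set $A\subseteq[M]$, with loss
$$f(w;A)=\frac15\Big[\gamma\langle w,v\rangle+\max_{j,t}\big(\langle w,e_{j,t}\rangle\big)_++\max_{j\in A}|\langle w,\bar e_j\rangle|\Big].$$
With probability at least $1-e^{-8}$, some index $b$ lies in none of the sampled sets. Condition on such a sample, take the least such $b$, and let $a_s=\gamma v+e_{b,s}$.

At the $t$-th query point $w_t$, the oracle chooses $s\le t$ to maximize $\langle w_t,a_s\rangle$. It proposes the value $\langle w_t,a_s\rangle/5$ and the vector $a_s/5$. If this answer is not valid for a $\delta$-oracle, it answers exactly instead.

Consider the run in which the proposed answers are always given. In that run, $w_t$ is a function of $a_1,\dots,a_{t-1}$ and the learner's randomness. The output $\hat w$ is a function of $a_1,\dots,a_T$ and that randomness. Let $w^\circ=-v/\|v\|$. We claim that the following hold together with probability at least $3/4$.

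- (a) The norms of $v$, of all $e_{j,t}$ and of all $\bar e_j$ lie in $[\frac12,2]$.
- (b) For every $t$, we have $|\langle w_t,e_{j,s}\rangle|\le\tau$ for $(j,s)\notin\{b\}\times[t-1]$, and $|\langle w_t,\bar e_j\rangle|\le\tau$ for $j\ne b$.
- (c) For all $j,t$, we have $|\langle w^\circ,e_{j,t}\rangle|\le\tau$ and $|\langle w^\circ,\bar e_j\rangle|\le\tau$.
- (d) $|\langle\hat w,\gamma v-\gamma^2\sqrt T\,\bar e_b\rangle|\le\tau$.

Each inner product above pairs a point of $\mathcal W$ with an independent centered Gaussian whose covariance is at most $I/d$. For (d), note that $v-\gamma\sum_te_{b,t}$ is uncorrelated with every $a_s$, and hence independent of them, and that $\gamma^2+\gamma^4T\le1$.

Each of these bounds thus fails with probability at most $2e^{-d\tau^2/2}$. Each norm bound fails with probability at most $2e^{-cd}$. There are $O(MT^2)$ bounds in total, so the assumption on $d$ proves the claim.

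Suppose (a)–(d) hold. By (a), the loss is $1$-Lipschitz. Every function $\langle\cdot,a_s\rangle/5$ lies below every loss. By (b), the chosen one is within $3\tau/5\le\delta$ of each training loss at $w_t$. All proposed answers are therefore valid, and the run we analyzed is the actual run.

A fresh example contains $b$ with probability $1/2$. Since $\gamma^2\sqrt T=1/4$, (d) gives
$$5F(\hat w)\ge\gamma\langle\hat w,v\rangle+\tfrac12|\langle\hat w,\bar e_b\rangle|\ge-\tau.$$
By (a) and (c), $5F(w^\circ)\le-\gamma/2+2\tau$. Hence $L(\hat w)\ge\gamma/20$.

This happens with overall probability at least $1/2$, and $L$ is nonnegative. So some choice of the vectors satisfying (a) has $\mathbb E L(\hat w)\ge\gamma/40$. ∎

## Appendix A: The Upper Bound in Theorem 3.3

We carry the oracle error through the argument of [16]. The case $T=1$ is trivial, so assume $T\ge2$. Set $\lambda=\max\{n^{-1/2},\delta^{1/3},T^{-1/4}\}\le1$, and let $u$ minimize $G(w)=F_S(w)+\frac\lambda2\|w\|^2$ on $\mathcal W$.

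Start from $w_1=0$. At step $t$, query $w_t$ with a fresh uniform index in $[n]$, receive $g_t$, and set
$$w_{t+1}=\Pi\Big(w_t-\frac{g_t+\lambda w_t}{\lambda t}\Big).$$
Conditionally on $S$ and the past, (1) and strong convexity give
$$\mathbb E\langle g_t+\lambda w_t,w_t-u\rangle\ge G(w_t)-G(u)+\frac\lambda2\|w_t-u\|^2-\delta\ge\lambda\|w_t-u\|^2-\delta.$$
Since $\|g_t+\lambda w_t\|\le2$, the quantities $q_t=\mathbb E\|w_t-u\|^2$ satisfy
$$q_{t+1}\le\Big(1-\frac2t\Big)q_t+\frac{2\delta}{\lambda t}+\frac4{\lambda^2t^2}.$$
Multiply by $t(t-1)$ and sum over $t=2,\dots,T$. This yields $q_{T+1}\le\delta/\lambda+4/(\lambda^2T)$. By (3),
$$\mathbb E L(w_{T+1})\le\frac\lambda2+\frac4{\lambda n}+\sqrt{\frac\delta\lambda}+\frac2{\lambda\sqrt T}\le8\lambda.\qquad∎$$

## Appendix B: Proof of Proposition 3.5

**Case 1: $\lambda\ge\delta^{1/3}$.** Let $\mu=\min\{\lambda,1\}$ and use the deterministic loss $-\mu w(1)/2$, without perturbation. The regularized minimizer has $w(1)=\mu/(2\lambda)\le1/2$. Its excess risk is at least $\mu/4\ge\delta^{1/3}/4$.

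**Case 2: $\lambda<\delta^{1/3}$.** Set $\theta=\delta^{1/3}/2$ and $s=\delta^{2/3}$. By Hoeffding's inequality and $d\ge12n$, there are unit vectors $g_1,\dots,g_{2^n}$ with pairwise inner products at most $1/2$. Put $g_0=0$. For $0\le b\le2^n$ and $A\subseteq[2^n]$, define
$$f(w;(b,A))=\frac12\min_{\|x\|\le\theta}\{\|w-x\|-s\langle x,g_b\rangle\}+\frac12\max_{i\in A}\Big(\langle w,g_i\rangle-\frac\theta2\Big)_+.$$
Under $D$, let $b=0$ and let $A$ be uniform. Then $F(w^\star)=0$.

With probability at least $1-1/e$, some index $b\ge1$ lies in none of the sampled sets. In that case, replace $0$ by $b$ in every example. Each loss changes by at most $s\theta/2=\delta/4$.

Since $s\le1$, the perturbed regularized objective is at least
$$-\frac s2\min\{\|w\|,\theta\}+\frac\lambda2\|w\|^2.$$
Because $s/2\ge\lambda\theta$, this expression is minimized when $\|w\|=\theta$. The objective attains that minimum value at $\theta g_b$, which is therefore its unique minimizer.

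A fresh set $A$ contains $b$ with probability $1/2$, so $L(\theta g_b)\ge\theta/8$. The expected excess risk is at least $\theta/16=\delta^{1/3}/32$. ∎
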